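# Optimal Out-of-Sample Guarantees for Contextually Constrained Problems from the Complexity of the Barrier Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babier, Chan, Diamant, and Mahmood bound the probability that a learned generator returns a $(\delta,\epsilon)$-optimal decision for an unseen context. Their bound depends on the Rademacher complexity of the generator class and requires an additional tolerance $\gamma$. We show that a different training rule needs neither. If the barrier belongs to a class of pseudo-dimension $d$, then $N$ solved instances suffice to return the exact solution of a new barrier problem with failure probability at most $d/(N+1)$, in any dimension and without convexity. If the training decisions have mean sub-optimality $\Delta$ and are mislabeled with probability $\eta$, the optimal failure probability is of order $\Delta/\gamma+\eta+d\log(eN/d)/N$. We prove high-probability versions and matching lower bounds. Finally, we give problems with $d=1$ on which the earlier bound is uninformative for every generator class.

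## 1. Introduction

A decision generator is trained on finitely many contexts and then used on contexts it has never seen. When the context determines the constraints, a guarantee for such a model should meet three requirements: (i) it should cover feasibility as well as cost; (ii) it should need few solved instances; and (iii) it should not penalize the expressiveness needed to represent optimal solutions, which can vary much more erratically than the constraints. Two applications from Babier et al. (2018) illustrate the available data.

**Portfolio Optimization.** The risk and cardinality limits of a trial group of investors can be recorded, and their problems solved offline. The data consist of a limited number of solved instances.

**Personalized Cancer Treatment.** A clinic holds plans approved for earlier patients. These plans are usually feasible but need not be optimal, and some may have been approved in error.

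Babier et al. (2018) train a feasibility classifier and use it as a barrier function when training a generator. They call a decision $\mathbf x$ $(\delta,\epsilon)$-optimal if its cost $\mathbf c^\top\mathbf x$ lies at most $\delta$ below and at most $\epsilon$ above the optimal value. Their main generalization result (Theorem 3) concerns a generator from a class $\mathcal F$, projected onto a bounding polyhedron in $\mathbb R^n$ to give $F^*$. With confidence $1-\beta$, it fails to be $(\delta+\gamma,\epsilon+\gamma)$-optimal with probability at most

$$
\frac1\gamma\left(\frac1N\sum_{i=1}^N\big|\mathbf c^\top F^*(\hat{\mathbf u}_i)-\mathbf c^\top\mathbf x^\lambda(\hat{\mathbf u}_i)\big|+K\sqrt{\frac{\log(1/\beta)}{2N}}+\sqrt{2n}\,\|\mathbf c\|_1\,\mathfrak R_N(\mathcal F)\right).\tag{1}
$$

Here $\mathbf x^\lambda(\hat{\mathbf u}_i)$ solves the barrier problem at the $i$-th training context, $K$ is the range of the cost, and $\mathfrak R_N$ is the multivariate Rademacher complexity. This bound decays no faster than $N^{-1/2}$, diverges as $\gamma\to0$, and does not control the distance to the feasible set.

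In this paper, we replace the complexity of the generator class with the pseudo-dimension $d$ of the scalar-valued classifier class. Our results are:

- **Solved instances.** A generator built from the solutions that appear in (1), together with their objective values, fails with probability $O((d+\log(2/\beta))/N)$. This holds with $\gamma=0$, has no empirical error term, and places the decision within $\delta$ of the feasible set.
- **Imperfect decisions.** A second generator tolerates sub-optimal and mislabeled training decisions. Its complexity term carries an extra factor $\log(eN/d)$.
- **Optimality.** Both rates are the best possible. The logarithm is unavoidable even when all training decisions are optimal and only ties are broken at random.

The gain is statistical, and we do not claim that the new rules are computationally efficient. Some change of training rule is necessary: every method that fits one classifier from the class and then optimizes its barrier can fail with probability close to one when $d=1$.

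Section 2 sets up the problem, and Sections 3 and 4 give the two guarantees. Section 5 transfers them to fast generators and recovers (1) as a special case. Section 6 gives lower bounds, and Section 7 concludes. All proofs are in the Electronic Companion.

### 1.1. Relationship to Prior Work

**Generalization of Decision Rules.** Bound (1) builds on Bertsimas and Kallus (2020). Its factor $\sqrt{2n}\|\mathbf c\|_1$ drops to $\sqrt2$ under the contraction inequality of Maurer (2016). Optimistic and margin bounds give faster rates when the training error is small (Srebro et al. 2010, Reeve and Kabán 2020, Larsen and Schalburg 2025, Høgsgaard 2026), and Alon et al. (2026) obtain uniform convergence at the optimal rate and scale. Applied to (1), these tools still require a generator class of bounded complexity. Section 6 shows that no such class need be adequate.

**Learning from Optimal or Feasible Decisions.** The closest results bound the error through the problem class instead of the generator class. For objectives that are linear in $d$ parameters, Daniely and Shalev-Shwartz (2014) learn the optimizer at rate $d/N$ up to a logarithm, and Fatemi et al. (2026) give tight bounds. Neither needs to observe optimal values. For a finite class $\mathcal S$ of feasible-set maps, Joshi et al. (2025) learn to produce feasible answers from arbitrary feasible demonstrations at rate $\log|\mathcal S|/N$. To our knowledge, ours are the first such guarantees for every class of finite pseudo-dimension. Montasser et al. (2019) found a related effect in robust classification, where an inner optimization destroys uniform convergence but not learnability.

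**One-Inclusion Methods.** Our first rule is a one-inclusion predictor (Haussler et al. 1994, Daniely and Shalev-Shwartz 2014). The algebraic route from pseudo-cubes to its error bound is due to Hanneke et al. (2026) and Pabbaraju (2026), with a binary precursor in Smolensky (1997). Our contribution is that minimizing over decisions cannot create pseudo-cubes of dimension above $d$. The conversion to high probability follows Aden-Ali et al. (2023).

**Imitation and Games.** Our second rule matches the training decisions on a class of tests, an idea from apprenticeship learning (Abbeel and Ng 2004). It selects among the matching candidates with a maximal lottery (Fishburn 1984).

## 2. Problem Definition

Throughout, $\|\cdot\|$ is the Euclidean norm and $C$ is a universal constant. As is customary for one-inclusion arguments, we take the rules we construct and the suprema we form to be measurable. This is automatic when the data distribution has countable support.

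For a context $\mathbf u\in\mathcal U$ and a cost vector with $\|\mathbf c\|=1$, let $\mathbf x^*(\mathbf u)$ solve

$$
\mathbf{OP}(\mathbf u):\quad\min_{\mathbf x}\{\mathbf c^\top\mathbf x\mid\mathbf x\in\mathcal X(\mathbf u)\},
$$

where $\mathcal X(\mathbf u)$ is a non-empty compact subset of a known bounded polyhedron $\mathcal P\subset\mathbb R^n$.

A *barrier* is a function $B:\mathbb R^n\times\mathcal U\to[0,1]$ such that each $B(\cdot,\mathbf u)$ is upper semicontinuous, vanishes outside $\mathcal P$, and is not identically zero. It is a *$\delta$-barrier* if $B(\cdot,\mathbf u)$ is positive on $\mathcal X(\mathbf u)$ and zero at distance more than $\delta$ from it. This covers the continuous barriers of Babier et al. (2018), restricted to $\mathcal P$. It also covers the indicator of $\mathcal X(\mathbf u)$, which has $\delta=0$. For a fixed $\lambda>0$, the barrier problem is

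$$
\mathbf{BP}(\mathbf u,B,\lambda):\quad\min_{\mathbf x}\ \Phi_B(\mathbf x,\mathbf u),\qquad\Phi_B(\mathbf x,\mathbf u):=\mathbf c^\top\mathbf x-\lambda\log B(\mathbf x,\mathbf u).
$$

The *pseudo-dimension* of a class $\mathcal B$ is the VC dimension of the sets $\{(\mathbf x,\mathbf u,r)\mid B(\mathbf x,\mathbf u)\ge r\}$, $B\in\mathcal B$.

**Assumption 1 (Classifier class).** *A known class $\mathcal B$ of barriers has pseudo-dimension at most $d$ and contains an unknown $\delta$-barrier $B_\delta$.*

For example, ReLU networks with $W$ weights and $L$ layers have pseudo-dimension $O(WL\log W)$ (Bartlett et al. 2019). A continuous non-decreasing output activation does not increase it, nor does multiplication by a fixed barrier for $\mathcal P$.

Write $\Phi=\Phi_{B_\delta}$, and let $v(\mathbf u)$ be the optimal value of $\mathbf{BP}(\mathbf u,B_\delta,\lambda)$. By lower semicontinuity, the minimizers form a non-empty compact set. Let $\mathbf x^\lambda(\mathbf u)$ be the lexicographically first one. As in Babier et al. (2018), set $\epsilon=\epsilon(\mathbf u):=-\lambda\log B_\delta(\mathbf x^*(\mathbf u),\mathbf u)$. The following is their Theorem 1 with a tolerance added.

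**Lemma 1.** *If $\gamma\ge0$ and $\Phi(\mathbf x,\mathbf u)\le v(\mathbf u)+\gamma$, then $\mathbf x$ is within distance $\delta$ of $\mathcal X(\mathbf u)$ and*

$$
\mathbf c^\top\mathbf x-\epsilon-\gamma\le\mathbf c^\top\mathbf x^*(\mathbf u)\le\mathbf c^\top\mathbf x+\delta.
$$

We therefore evaluate a possibly randomized generator $G:\mathcal U\to\mathcal P$ by its failure probability

$$
\rho_\gamma(G):=\mathbb P\{\Phi(G(\mathbf u),\mathbf u)>v(\mathbf u)+\gamma\},
$$

taken over a new context $\mathbf u\sim\mathbb P_{\mathbf u}$ and the generator's own randomness.

The training data are $N$ i.i.d. *records* $(\hat{\mathbf u}_i,\hat t_i,\hat{\mathbf x}_i)$, where $\hat{\mathbf u}_i\sim\mathbb P_{\mathbf u}$, $\hat{\mathbf x}_i\in\mathcal P$, and $\hat t_i\ge\mathbf c^\top\hat{\mathbf x}_i$ is a reported value of the barrier objective.

- A record is *valid* if $\Phi(\hat{\mathbf x}_i,\hat{\mathbf u}_i)\le\hat t_i$. Its *gap* is then $\hat t_i-v(\hat{\mathbf u}_i)\ge0$. Invalid records are assigned gap zero.
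- A record is *exact* if $(\hat t_i,\hat{\mathbf x}_i)=(v(\hat{\mathbf u}_i),\mathbf x^\lambda(\hat{\mathbf u}_i))$.

When $\mathcal B$ consists of indicator functions and $B_\delta$ is the indicator of the feasible sets, $d$ is a VC dimension and $\delta=\epsilon=0$. A record is then simply a decision labeled as feasible, with $\hat t_i=\mathbf c^\top\hat{\mathbf x}_i$.

## 3. Generalization of $(\delta,\epsilon)$-Optimality from Solved Instances

We first suppose that the barrier problem has been solved at the training contexts, which is also needed to evaluate (1). Our generators use only $\mathcal B$, $\mathcal P$, $\mathbf c$, $\lambda$, and the data. They make no oracle calls.

**Theorem 1.** *Let Assumption 1 hold.*

1. *From $N$ exact records, one can construct a generator $G_1$ with*
$$
\mathbb E\big[\mathbb P\{G_1(\mathbf u)\ne\mathbf x^\lambda(\mathbf u)\}\big]\le\frac d{N+1},
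$$
*and a generator $G_2$ such that, for every $\beta\in(0,1)$, with probability at least $1-\beta$ over the records,*
$$
\mathbb P\{G_2(\mathbf u)\ne\mathbf x^\lambda(\mathbf u)\}\le C\,\frac{d+\log(2/\beta)}N.
$$
2. *If the functions $B_\delta(\cdot,\hat{\mathbf u}_i)$ are observed, then the entire function $B_\delta(\cdot,\mathbf u)$ can be predicted exactly, with the same two bounds on the probability of error.*

By Lemma 1, the first statement gives, with confidence $1-\beta$,

$$
\mathbb P\Big\{\operatorname{dist}(G_2(\mathbf u),\mathcal X(\mathbf u))\le\delta,\ \ \mathbf c^\top G_2(\mathbf u)-\epsilon\le\mathbf c^\top\mathbf x^*(\mathbf u)\le\mathbf c^\top G_2(\mathbf u)+\delta\Big\}\ge1-C\,\frac{d+\log(2/\beta)}N.
$$

Compared with (1), the event is stronger and the rate is $1/N$. The quantities $\gamma$, $K$, $n$, and $\mathfrak R_N(\mathcal F)$ no longer appear. For the indicator barrier, the decision is exactly feasible and exactly optimal. The second statement extends the guarantee to all $\lambda$ and all cost vectors at once.

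The difficulty is that optimality is a statement about all competing decisions, so the solution maps of a simple class can be arbitrarily rich. The proof exploits an asymmetry between solutions. When two barriers yield different solutions, the better solution and its value form a valid record for one barrier and an invalid record for the other. We show that these distinguishing records can be chosen consistently across contexts.

## 4. Generalization from Sub-Optimal and Mislabeled Decisions

We now allow any distribution of records. The decisions may come from a heuristic or a human expert whose policy belongs to no known class. Let $\hat\Delta$ be the average gap of the records and $\hat\eta$ the fraction that are invalid, with expectations $\Delta$ and $\eta$.

Our rule hides a random half of the training decisions and treats their contexts in the same way as the new context. It considers all ways of filling in the hidden decisions that no classifier in $\mathcal B$ rejects much more often than it rejects the visible ones. It then draws a completion from a lottery that no other such completion beats on objective value, up to a small slack.

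**Theorem 2.** *Let Assumption 1 hold with $1\le d\le N$, and fix $\gamma>0$. Without knowing the gaps or which records are valid, one can construct a generator $G$ with*

$$
\mathbb E[\rho_\gamma(G)]\le\frac\Delta\gamma+6\eta+\frac{48\,d\log(eN/d)}N.
$$

*Moreover, for every $\alpha\in(0,1]$ and $\beta\in(0,1)$, with probability at least $1-\beta$ over the records,*

$$
\rho_\gamma(G)\le(1+\alpha)\left(\frac{\hat\Delta}\gamma+6\hat\eta\right)+C\,\frac{d\log(eN/d)+\alpha^{-1}\log(2/\beta)}N.
$$

The term $\hat\Delta/\gamma$ plays the role of the empirical error in (1), measured in the barrier objective. It is the only term divided by $\gamma$. Thus, the number of training contexts needed does not grow as the tolerance shrinks, provided that the training decisions improve in proportion.

## 5. Transferring the Guarantees to Real-Time Generators

The generators above can be run offline to produce targets for a fast model. This step needs only unlabeled contexts. For a class $\mathcal F$ of maps $\mathcal U\to\mathbb R^n$, let $\mathfrak R_M(\mathcal F):=\frac2M\mathbb E\sup_{F\in\mathcal F}\sum_{j=1}^M\boldsymbol\sigma_j^\top F(\mathbf u_j)$, where the $\boldsymbol\sigma_j$ are independent uniform sign vectors. Let $F^*$ be the Euclidean projection of $F$ onto $\mathcal P$, and let $K$ be the range of $\mathbf c^\top\mathbf x$ on $\mathcal P$.

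**Corollary 1.** *Fix a generator $G$ and $\gamma\ge0$, and draw $M$ new contexts $\mathbf u_j$. With probability at least $1-\beta$, for all $F\in\mathcal F$ and $\gamma'>0$, the probability that $F^*(\mathbf u)$ is not $(\delta+\gamma',\epsilon+\gamma+\gamma')$-optimal is at most*

$$
\rho_\gamma(G)+\frac1{\gamma'}\left(\frac1M\sum_{j=1}^M\big|\mathbf c^\top F^*(\mathbf u_j)-\mathbf c^\top G(\mathbf u_j)\big|+K\sqrt{\frac{\log(1/\beta)}{2M}}+\sqrt2\,\mathfrak R_M(\mathcal F)\right).
$$

If the barrier is known, then $d=0$ and we may take $G=\mathbf x^\lambda$, for which $\rho_0(G)=0$. This case gives (1) with Maurer's constant. In general, Theorem 1 makes the first term $O((d+\log(2/\beta))/N)$. The complexity of the fast model is then paid for entirely with unlabeled contexts, whereas (1) requires a solved instance for each one.

## 6. Limits on Out-of-Sample Guarantees

We next show that Theorems 1 and 2 cannot be improved beyond constants. An *instance* consists of feasible sets whose indicator lies in $\mathcal B$ and a distribution of records.

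**Theorem 3.** *Let $N\ge d\ge2$ and $\gamma>0$. For each statement below, there is a class $\mathcal B$ of pseudo-dimension at most $d$, with $n=2$, such that every rule mapping $N$ records to a generator $G$ has an instance with the stated property.*

1. *All records are exact, and $\mathbb E[\rho_\gamma(G)]\ge d/(2e(N+1))$.*
2. *All records are valid with gap zero, and $G(\mathbf u)$ is infeasible with probability at least $d\log(eN/d)/(192N)$.*
3. *Given $\Delta,\eta\ge0$ with $\Delta/\gamma+\eta\le1$ and given $\xi>0$, the mean gap is at most $\Delta$, a record is invalid with probability $\eta$, and $\mathbb E[\rho_\gamma(G)]\ge(1-\xi)(\Delta/\gamma+\eta)$.*

Hence the minimax expected failure probability is $\Theta(d/N)$ for exact records and

$$
\Theta\left(\min\left\{1,\ \frac\Delta\gamma+\eta+\frac{d\log(eN/d)}N\right\}\right)
$$

for general records. The coefficient of $\Delta/\gamma$ in Theorem 2 is sharp.

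The last result shows that refining the analysis behind (1) could not have produced these rates. It adapts the Cantor class used by Daniely and Shalev-Shwartz (2014).

**Proposition 1.** *For all integers $N\ge1$ and $k\ge2$, there is a class $\mathcal B$ with $d=1$, $n=2$, and $K=4$ that has the following properties.*

1. *Consider any rule that sees the full feasible sets of the training contexts, selects $\hat B\in\mathcal B$, and returns a solution of $\mathbf{BP}(\mathbf u,\hat B,\lambda)$. On some instance, its cost differs from the optimal value by $2$ with probability at least $1-2/k$.*
2. *For every class $\mathcal F$, there is an instance on which*
$$
\mathbb E\left[\inf_{F\in\mathcal F}\frac1N\sum_{i=1}^N\big|\mathbf c^\top F^*(\hat{\mathbf u}_i)-\mathbf c^\top\mathbf x^\lambda(\hat{\mathbf u}_i)\big|\right]+\mathfrak R_N(\mathcal F)\ge1-\frac1k.
$$

On the same class, Theorem 1 gives an expected failure probability of at most $1/(N+1)$.

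## 7. Discussion and Conclusion

We have determined, up to constants, how many training instances are needed to generate $(\delta,\epsilon)$-optimal decisions when the barrier lies in a class of pseudo-dimension $d$.

**The statistical cost of optimizing.** Generating optimal decisions from solved instances has the same worst-case rate, $d/N$, as classifying decisions by feasibility. This holds however complicated the solution map is.

**The value of consistent solutions.** Exact solutions with a fixed tie-breaking rule save a logarithmic factor over arbitrary optimal solutions. They reveal that every decision ranked earlier was unavailable.

**Limitations and extensions.** Our bounds require finite pseudo-dimension and independent records. They do not replace (1) when the generator class is simple and the classifier class is not. The rules search over $\mathcal B$ and may be expensive, so efficient versions for neural network classifiers remain an open problem.

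# Electronic Companion

## EC.1. From leave-one-out counts to out-of-sample bounds

A *fill-in rule* receives an ordered list of $m$ contexts, a position $i$, and the records at all other positions. It returns a possibly random output for position $i$. To apply it to a new context and $m-1$ records, we arrange the $m$ contexts in uniformly random order and fill in the new one.

The *full-sample generator* does this with all $N$ records. The *prefix generator* draws $m$ uniformly from $I=\{\lfloor N/2\rfloor+1,\dots,N\}$ and uses the first $m-1$ records.

Fix any notion of failure that depends only on an output and its context. The next lemma adapts the martingale argument of Aden-Ali et al. (2023).

**Lemma EC.1.** *Let $\kappa\ge0$, and let $b$ map records to $[0,8]$. Suppose that for every $m\le N$ and all possible records $r_1,\dots,r_m$, the failure probabilities of the rule at the $m$ positions sum to at most $\kappa+\sum_ib(r_i)$. Let $R$ be the failure probability of the prefix generator given the data, and let $\bar b$ be the training average of $b$. Then $\mathbb ER\le\mathbb Eb+2\kappa/N$. For $\alpha\in(0,1]$, with probability at least $1-\beta$,*

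$$
R\le(1+\alpha)\bar b+\frac{4\kappa+3200\,\alpha^{-1}\log(5/\beta)}N.
$$

*If the hypothesis also holds for $m=N+1$, the full-sample generator has expected failure probability at most $\mathbb Eb+\kappa/(N+1)$.*

*Proof of Lemma EC.1.* Let $r_1,r_2,\dots$ be i.i.d. records and write $b_m=b(r_m)$. Let $\ell_m$ be the probability, over the rule's randomness, of failing at the context of $r_m$ when using $r_1,\dots,r_{m-1}$. Let $\mathcal G_m$ be generated by the multiset $\{r_1,\dots,r_m\}$ and the later records.

Given $\mathcal G_m$, the rule sees a uniform ordering of this multiset, with an independent uniform position to fill. Therefore

$$
\mathbb E[\ell_m\mid\mathcal G_m]\le\kappa/m+\mathbb E[b_m\mid\mathcal G_m].\tag{EC.1}
$$

Taking expectations proves both claims in expectation.

Set $a=\alpha/10$ and $L=\log(5/\beta)$, and write $X\preceq X'$ for $X\le(1+a)X'+16L/a$. Consider an adapted sequence $W_j\in[0,8]$ with conditional means $w_j$. By convexity, the conditional mean of $e^{\pm aW_j/8}$ is at most $\exp((e^{\pm a}-1)w_j/8)$. Apply Markov's inequality to the two resulting supermartingales, and use $e^a-1\le a+a^2$ and $1-e^{-a}\ge a/(1+a)$. This shows that each of $\sum W_j\preceq\sum w_j$ and $\sum w_j\preceq\sum W_j$ holds with probability at least $1-\beta/5$.

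We use this fact five times, with sums over $m\in I$:

$$
|I|R\preceq\sum\ell_m,\qquad\sum\ell_m\preceq\sum\mathbb E[\ell_m\mid\mathcal G_m],\qquad\sum\mathbb E[b_m\mid\mathcal G_m]\preceq\sum b_m,
$$

$$
\sum b_m\preceq|I|\,\mathbb Eb,\qquad|I|\,\mathbb Eb\preceq|I|\,\bar b.
$$

The first relation uses the forward filtration. The second and third run through $m$ in decreasing order, which is valid because $\mathcal G_m\subseteq\mathcal G_{m-1}$ and both $\ell_m$ and $b_m$ are $\mathcal G_{m-1}$-measurable. The last two use independence, with the fifth applied to all $N$ records and then scaled by $|I|/N$.

Combining these with (EC.1) and $\sum_{m\in I}1/m\le1$ gives $|I|R\le(1+a)^5(|I|\bar b+\kappa+80L/a)$. The claim follows from $(1+a)^5\le1+\alpha\le2$ and $|I|\ge N/2$. $\square$

## EC.2. Proofs of main results

*Proof of Lemma 1.* Since $\Phi(\mathbf x,\mathbf u)$ is finite, $B_\delta(\mathbf x,\mathbf u)>0$. Hence some feasible point lies within $\delta$ of $\mathbf x$, and its cost is at most $\mathbf c^\top\mathbf x+\delta$. Since $B_\delta\le1$, we also have

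$$
\mathbf c^\top\mathbf x\le\Phi(\mathbf x,\mathbf u)\le\Phi(\mathbf x^*(\mathbf u),\mathbf u)+\gamma=\mathbf c^\top\mathbf x^*(\mathbf u)+\epsilon+\gamma.
$$

For the barriers of Babier et al. (2018), which are below one and vanish at distance $\delta$, both conclusions are strict. $\square$

Order the set $\mathcal Y=\{(t,\mathbf x)\in\mathbb R\times\mathcal P\mid t\ge\mathbf c^\top\mathbf x\}$ lexicographically, and define

$$
\mathcal E_B(\mathbf u)=\{(t,\mathbf x)\in\mathcal Y\mid\Phi_B(\mathbf x,\mathbf u)\le t\}.
$$

Membership is equivalent to $B(\mathbf x,\mathbf u)\ge\exp((\mathbf c^\top\mathbf x-t)/\lambda)$. Consequently,

$$
\text{the sets }\{(y,\mathbf u)\mid y\in\mathcal E_B(\mathbf u)\},\ B\in\mathcal B,\text{ have VC dimension at most }d.\tag{EC.2}
$$

The set $\mathcal E_B(\mathbf u)$ has a least element $y_B(\mathbf u)$, consisting of the optimal value and the first minimizer of $\mathbf{BP}(\mathbf u,B,\lambda)$.

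Let $V$ be a set of $m$-tuples. For $S\subseteq\{1,\dots,m\}$, a *pseudo-cube on $S$* is a finite non-empty set $Q$ of restrictions to $S$ of tuples in $V$, with the following property. Each $w\in Q$ has, for each $i\in S$, an *$i$-neighbor* in $Q$ that differs from $w$ exactly in coordinate $i$. We call $V$ *$d$-spanned* if every real function on a finite subset of $V$ is a sum of functions that each depend on at most $d$ coordinates.

The next lemma is known (Hanneke et al. 2026, Pabbaraju 2026). We prove it for completeness.

**Lemma EC.2.**

1. *If $V$ has no pseudo-cube on more than $d$ coordinates, then $V$ is $d$-spanned.*
2. *If $V$ is $d$-spanned, there is a rule predicting $w_i$ from $(i,w_{-i})$ that errs at no more than $d$ positions of each $w\in V$.*

*Proof of Lemma EC.2.* Suppose $V$ is not $d$-spanned. Then on some finite $W\subseteq V$, there is a function $f\ne0$ orthogonal to all functions of at most $d$ coordinates. Its marginals $f_S(z)=\sum_{w\in W:\,w_S=z}f(w)$ vanish whenever $|S|\le d$. Choose $S$ minimal with $f_S\ne0$, so that $|S|>d$. For each $i\in S$, the sum of $f_S$ over coordinate $i$ is zero. Each point in the support of $f_S$ therefore has an $i$-neighbor in the support, which is thus a pseudo-cube on $S$.

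For the second statement, we may assume $m>d$. Take a finite $W\subseteq V$ and a basis of $\mathbb R^W$ in which each function depends on at most $d$ coordinates. Let $W_{-i}$ be the projection of $W$ that omits coordinate $i$. The basis functions that do not use coordinate $i$ are linearly independent functions on $W_{-i}$, so there are at most $|W_{-i}|$ of them. Summing over $i$ gives

$$
(m-d)|W|\le\sum_{i=1}^m|W_{-i}|.
$$

This is Hall's condition for assigning to each $w\in V$ exactly $m-d$ of its $m$ *views* $(i,w_{-i})$, with no view assigned twice. Hall's theorem holds for arbitrary families of finite sets (Hall 1948), so such an assignment exists. On a view assigned to $w$, predict $w_i$. On an unassigned view, predict a fixed default. $\square$

The following lemma is the main step.

**Lemma EC.3.** *For any contexts $\mathbf u_1,\dots,\mathbf u_m$, both of these sets are $d$-spanned:*

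$$
V=\{(y_B(\mathbf u_i))_{i=1}^m\mid B\in\mathcal B\},\qquad V'=\{(B(\cdot,\mathbf u_i))_{i=1}^m\mid B\in\mathcal B\}.
$$

*Proof of Lemma EC.3.* Let $Q$ be a pseudo-cube of $V$ on $S$, relabeled as $S=\{1,\dots,s\}$. Let $a=(a_1,\dots,a_s)$ be the lexicographically least tuple in $Q$, where entries are compared in the order of $\mathcal Y$.

Fix $A\subseteq S$. Starting from $a$, move to an $i$-neighbor for each $i\in A$, taking the indices in decreasing order. Just before the move in coordinate $i$, coordinates $1,\dots,i$ still agree with $a$. The new entry differs from $a_i$, and it cannot be smaller by the minimality of $a$. Later moves leave it unchanged. We thus arrive at $w\in Q$ with $w_i>a_i$ for $i\in A$ and $w_i=a_i$ for $i\in S\setminus A$.

Choose $B\in\mathcal B$ with $y_B(\mathbf u_i)=w_i$ for all $i\in S$. If $i\notin A$, then $a_i=y_B(\mathbf u_i)\in\mathcal E_B(\mathbf u_i)$. If $i\in A$, then $a_i$ precedes the least element of $\mathcal E_B(\mathbf u_i)$ and so lies outside it. Since $A$ was arbitrary, the points $(a_i,\mathbf u_i)$, $i\in S$, are shattered. By (EC.2), $s\le d$, and Lemma EC.2 shows that $V$ is $d$-spanned.

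Now take a finite $W\subseteq V'$. Finitely many tests $\mathbb 1\{B(\mathbf x,\mathbf u_i)\ge r\}$ separate its elements and identify $W$ with a set of binary vectors. A binary pseudo-cube is a full cube, so it involves at most $d$ tests. By Lemma EC.2, every function on $W$ is a sum of functions of at most $d$ tests. Each test depends on one coordinate of $V'$, so $V'$ is $d$-spanned. $\square$

*Proof of Theorem 1.* For each ordered list of contexts, Lemmas EC.2 and EC.3 give a fill-in rule for $V$ that errs at no more than $d$ positions of any tuple. Exact records form a tuple in $V$ because $B_\delta\in\mathcal B$. Apply Lemma EC.1 with $\kappa=d$, $b=0$, and $\alpha=1$. Let $G_1$ and $G_2$ return the decision components of the full-sample and prefix predictions, respectively. The second statement follows in the same way from $V'$. $\square$

*Proof of Theorem 2.* Let $D=d\log(eN/d)\ge1$. Fix $m\le N$ and records $(\mathbf u_i,y_i)$, $i=1,\dots,m$. Write $t(y)$ for the first component of $y\in\mathcal Y$.

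*Admissible completions.* For $T\subseteq\{1,\dots,m\}$, call $z\in\mathcal Y^T$ *admissible* if

$$
\#\{i\in T\mid z_i\notin\mathcal E_B(\mathbf u_i)\}\le2\,\#\{i\notin T\mid y_i\notin\mathcal E_B(\mathbf u_i)\}+5D\qquad\text{for all }B\in\mathcal B.\tag{EC.3}
$$

This condition does not involve the hidden entries $y_T$.

We claim that $y_T$ is admissible with probability at least $1-1/m$ when $T$ is a uniformly random subset. By (EC.2) and Sauer's lemma, there are at most $\sum_{j\le d}\binom Nj\le e^D$ distinct sets $A=\{i\mid y_i\notin\mathcal E_B(\mathbf u_i)\}$. For each of them,

$$
\mathbb E\,(3/2)^{|A\cap T|-2|A\setminus T|}=(35/36)^{|A|}\le1.
$$

By Markov's inequality and a union bound, $y_T$ violates (EC.3) with probability at most $e^D(2/3)^{5D}\le e^{-D}$. The claim follows because $m\le N\le e^D$.

*The lottery.* Let $\phi(s)=\max\{-1,\min\{s/\gamma,1\}\}$, and define the antisymmetric payoff

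$$
H(z,z')=\sum_{i\in T}\phi\big(t(z_i)-t(z_i')\big).
$$

If an admissible completion exists, there is a finitely supported distribution $\mu$ on admissible completions with

$$
\mathbb E_{z\sim\mu}H(z,z')\le1\qquad\text{for every admissible }z'.\tag{EC.4}
$$

To see this, let $t_0=\min_{\mathcal P}\mathbf c^\top\mathbf x$ and encode $z$ by the non-negative integers $\lfloor m(t(z_i)-t_0)/\gamma\rfloor$, $i\in T$. By Dickson's lemma, the codes of admissible completions have finitely many coordinatewise minimal elements. Let $Z$ contain one admissible completion for each.

For every admissible $z'$, there is then $z''\in Z$ with $t(z''_i)\le t(z'_i)+\gamma/m$ for all $i\in T$. Since $\phi$ is non-decreasing and $1/\gamma$-Lipschitz, $H(z,z')\le H(z,z'')+1$ for all $z$. The finite antisymmetric game $H$ on $Z\times Z$ has value zero, and an optimal strategy $\mu$ of the minimizing player satisfies (EC.4).

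We fix such a $\mu$ as a function of the contexts, $T$, and $(y_j)_{j\notin T}$ only.

*The rule.* To fill in position $i$, place $i$ in $T$ and add each other position independently with probability $1/2$. Draw $z\sim\mu$ and return the decision component of $z_i$. If no completion is admissible, return a fixed point of $\mathcal P$.

*The leave-one-out count.* For $i\in T$, let $f_i$ indicate that the decision produced for position $i$ has $\Phi(\cdot,\mathbf u_i)>v(\mathbf u_i)+\gamma$. Let $e_i$ indicate that record $i$ is invalid, and let $g_i$ be the smaller of $2$ and its gap divided by $\gamma$. For any completion $z$,

$$
f_i\le\phi\big(t(z_i)-t(y_i)\big)+g_i+2e_i+2\cdot\mathbb 1\{z_i\notin\mathcal E_{B_\delta}(\mathbf u_i)\}.\tag{EC.5}
$$

Indeed, if $g_i=2$ or either of the last two terms is non-zero, the right-hand side is at least $1$. Otherwise, put $p=(t(z_i)-v(\mathbf u_i))/\gamma$. Since $z_i\in\mathcal E_{B_\delta}(\mathbf u_i)$, we have $p\ge0$, and $f_i=1$ forces $p>1$. The right-hand side is then at least $\min\{p-g_i,1\}+g_i\ge\min\{p,1\}\ge f_i$.

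Suppose that $y_T$ is admissible. Sum (EC.5) over $T$, and apply (EC.4) with $z'=y_T$ and (EC.3) with $B=B_\delta$:

$$
\mathbb E_{z\sim\mu}\sum_{i\in T}f_i\le1+10D+\sum_{i\in T}(g_i+2e_i)+4\sum_{i\notin T}e_i.
$$

If $y_T$ is not admissible, then $\sum_{i\in T}f_i\le m$. This case contributes at most $1$ to the expectation over a uniform $T$.

The set used at position $i$ is a uniform subset conditioned to contain $i$. The failure probabilities at the $m$ positions therefore sum to

$$
2\,\mathbb E\sum_{i\in T}f_i\le4+20D+\sum_{i=1}^m(g_i+6e_i).
$$

Lemma EC.1 with $\kappa=24D$ and $b=g+6e$ completes the proof. $\square$

*Proof of Corollary 1.* Maurer (2016) shows that for $1$-Lipschitz functions $h_j:\mathbb R^n\to\mathbb R$ and independent uniform signs $\tau_j$,

$$
\mathbb E\sup_F\sum_j\tau_jh_j(F(\mathbf u_j))\le\sqrt2\,\mathbb E\sup_F\sum_j\boldsymbol\sigma_j^\top F(\mathbf u_j).\tag{EC.6}
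$$

The pairs $(\mathbf u_j,G(\mathbf u_j))$ are i.i.d. The loss $|\mathbf c^\top F^*(\mathbf u)-\mathbf c^\top G(\mathbf u)|$ lies in $[0,K]$ and is $1$-Lipschitz in $F(\mathbf u)$, because projection is non-expansive. McDiarmid's inequality, symmetrization, and (EC.6) therefore bound its mean by the bracketed expression, for all $F$ at once, with probability at least $1-\beta$.

Markov's inequality bounds the probability that the loss exceeds $\gamma'$. Outside that event and the failure event of $G$, Lemma 1 gives the stated optimality. $\square$

## EC.3. Proofs of the lower bounds

In this section, $\mathbf c=(1,0)$, each feasible set is a union of squares from a finite family of disjoint closed axis-parallel squares, and $\mathcal B$ consists of the indicators. The *cost* of a square is the first coordinate of its lower-left corner. A record *names* a square if it reports that corner and its cost. We draw the instance at random, since a lower bound on average holds for at least one instance.

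*Proof of Theorem 3.*

*Statement 1.* Let $Q_1$ be cheaper than $Q_0$ by more than $\gamma$. Take $d$ contexts of probability $1/(N+1)$ each. At each of them, the feasible set is $Q_0$ or $Q_0\cup Q_1$ according to an independent fair bit. One further context, with feasible set $Q_0$, carries the remaining probability. The pseudo-dimension is $d$.

No decision succeeds for both values of a bit. Each of the $d$ contexts is absent from the data with probability $(1-1/(N+1))^N\ge1/e$, and the generator then fails there with probability at least $1/2$. Summing over these contexts proves the claim.

*Statement 2.* Let $h=\lfloor d/2\rfloor$, $\nu=N/h$, and $q_0=16\nu/\log(e\nu)$. Choose a prime $q\in[q_0,2q_0]$. We have $q_0\ge16$, and $\log(e\nu)\le\sqrt{e\nu}$ gives $q_0\ge\sqrt{e\nu}$. Hence

$$
q\ge16,\qquad q\log q\ge4\nu.\tag{EC.7}
$$

An instance is given by points $\theta_1,\dots,\theta_h$ of the affine plane $\mathbb F_q^2$, drawn independently and uniformly. A context is a uniform triple $(j,\ell_0,\ell_1)$, where $j\le h$ and $\ell_0,\ell_1$ are distinct parallel lines. There are two squares $Q_0,Q_1$ of equal cost, and $Q_s$ is feasible exactly when $\theta_j\notin\ell_s$. At least one square is feasible. A record names a uniformly random feasible square, so it is valid with gap zero.

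For fixed $j$, membership of a decision in the feasible set is either constant or determined by whether $\theta_j$ lies on one line. Shattering three such tests would require three distinct lines, one point on all three, and another point on exactly two. This is impossible because two distinct lines share at most one point. The pseudo-dimension is therefore at most $2h\le d$.

Fix $j$, and let $\pi$ be the posterior distribution of $\theta_j$ given the records. At a new context $(j,\ell_0,\ell_1)$, every decision is infeasible with posterior probability at least $\min\{\pi(\ell_0),\pi(\ell_1)\}$.

A uniform line $\ell$ contains a given point with probability $1/q$, and two given points with probability $1/(q(q+1))\le1/q^2$. Thus $\pi(\ell)$ has mean $1/q$ and variance at most $\|\pi\|^2/q$. Since $\min\{a,b\}=(a+b-|a-b|)/2$,

$$
\mathbb E_{\ell_0,\ell_1}\min\{\pi(\ell_0),\pi(\ell_1)\}\ge\frac1q-\mathbb E_\ell\Big|\pi(\ell)-\frac1q\Big|\ge\frac1q-\frac{\|\pi\|}{\sqrt q}.\tag{EC.8}
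$$

To bound $\|\pi\|$, let $\mathbb E_0$ refer to the law under which each record names a square by a fair coin. Given the instance, the data have density $\prod_{j'}L_{j'}(\theta_{j'})$ with respect to this law. Here $L_j(\theta)$ is a product with one factor per record. For a record with index $j$, the factor is $0$ if $\theta$ lies on the line of the named square and $2$ if it lies on the other line. In all other cases, the factor is $1$.

Under $\mathbb E_0$, the factors are independent with second moment $1+2/(hq)$, so $\mathbb E_0L_j(\theta)^2\le e^{2\nu/q}$.

Put $\bar L_j=q^{-2}\sum_\theta L_j(\theta)$. The data have marginal density $\prod_{j'}\bar L_{j'}$, and $\pi=L_j/(q^2\bar L_j)$. Given the contexts, the functions $L_{j'}$ are independent under $\mathbb E_0$, and each $\bar L_{j'}$ has mean one. Therefore

$$
\mathbb E\|\pi\|=q^{-2}\,\mathbb E_0\|L_j\|\le q^{-2}\Big(\sum_\theta\mathbb E_0L_j(\theta)^2\Big)^{1/2}\le\frac{e^{\nu/q}}q\le q^{-3/4},
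$$

where the last step uses (EC.7). By (EC.8), the probability of an infeasible decision is at least

$$
\frac{1-q^{-1/4}}q\ge\frac1{4q_0}=\frac{h\log(eN/h)}{64N}\ge\frac{d\log(eN/d)}{192N},
$$

since $d/3\le h\le d$.

*Statement 3.* Take $\gamma'>\gamma$ and squares $Q_1,\dots,Q_k$ that are each cheaper than $Q_0$ by $\gamma'$. Draw $\theta$ uniformly from $\{1,\dots,k\}$. Use three contexts with feasible sets $Q_0\cup Q_\theta$, $Q_\theta$, and $Q_0$, and with probabilities $\Delta/\gamma'$, $\eta$, and the remainder. Every test is passed by all instances or by at most one, so the pseudo-dimension is at most $1$.

Let every record name $Q_0$. The mean gap is $\Delta$, a record is invalid with probability $\eta$, and the data are independent of $\theta$. Success at either of the first two contexts requires a point of $Q_\theta$. The failure probability is thus at least $(1-1/k)(\Delta/\gamma'+\eta)$. Take $k$ large and $\gamma'$ close to $\gamma$. $\square$

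*Proof of Proposition 1.* Let $r=kN^2$, $m=kr$, $\mathcal U=\{1,\dots,m\}$, and $\mathcal P=[-2,2]^2$. Take a square $Q_0$ of cost $1$. For each $A\subset\mathcal U$ with $|A|=m-r$, take a separate small square $Q_A$ of cost $-1$. Instance $A$ has feasible set $Q_0\cup Q_A$ at contexts in $A$, and $Q_0$ elsewhere. Every test is passed by all instances or by at most one, so $d=1$.

For the first statement, draw $A$ uniformly and let $\mathbb P_{\mathbf u}$ be uniform on $\mathcal U\setminus A$. All training feasible sets equal $Q_0$. Given the data, each context lies outside $A$ with probability at least $(r-N)/m$. If the rule selects the classifier of instance $\hat A$, then

$$
\mathbb E\,\mathbb P_{\mathbf u}(\hat A)=\frac{\mathbb E|\hat A\setminus A|}r\ge\frac{(m-r)(r-N)}{mr}\ge1-\frac2k.
$$

On $\hat A\setminus A$, the returned decision has cost $-1$, whereas the optimal value is $1$.

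For the second statement, let $\mathbb P_{\mathbf u}$ be uniform on $\{1,\dots,r\}$. Draw $A$ so that its intersection with this set is a uniform subset, which is possible because $m\ge2r$. The training contexts are distinct with probability at least $1-N^2/r=1-1/k$.

Given distinct contexts, the costs $\tau_i=\mathbf c^\top\mathbf x^\lambda(\hat{\mathbf u}_i)$ are independent uniform signs, and

$$
\frac1N\sum_i|\mathbf c^\top F^*(\hat{\mathbf u}_i)-\tau_i|\ge1-\frac1N\sum_i\tau_i\,\mathbf c^\top F^*(\hat{\mathbf u}_i).
$$

By (EC.6), the expected supremum over $F$ of the last average is at most the empirical Rademacher complexity of $\mathcal F$ on these contexts. The expected smallest empirical error and this complexity therefore sum to at least $1$. Both are non-negative when contexts repeat, so averaging over the contexts completes the proof. $\square$
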